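# A symmetry approach to optimal local learning for the inverse Ising problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the couplings of a large Ising model from independent data by minimising a local cost function. Bachschmid-Romano and Opper found, by a replica calculation under the cavity assumption, that a quadratic cost function gives the smallest reconstruction error. We prove this result by a symmetry argument. For Gaussian cavity fields, every local estimator is a multiple of the least squares estimator plus a term with a random direction, which cannot reduce the error. Neither saddle point equations nor convexity are needed. Exchanging the samples one at a time carries the result over to spins whose cavity fields are only asymptotically Gaussian. We also recover the value of the optimal error and the asymptotic optimality of the mean field estimator.

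## 1. Introduction

Ising models are fitted to data as different as neural recordings [1] and protein sequences [2]. Since the likelihood contains an intractable partition function, the couplings are usually estimated in other ways. One may use a mean field formula [3]. Alternatively, one may learn the couplings of each spin separately from a local cost function, as in the pseudo-likelihood [4] and interaction screening [5] methods. It is natural to ask which cost function is best when the number of data is proportional to the number of spins.

For densely connected paramagnetic models, Bachschmid-Romano and Opper [6] found that the best cost function is quadratic (see also Berg [7]). They computed a replica symmetric free energy for a general cost function, and then varied that function subject to the saddle point equations. Rigorous counterparts for Gaussian data and convex costs were given in [8, 9]. All these derivations first solve the learning problem for a general cost function.

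We will show that this step can be omitted. A local cost function is unaffected by linear changes of coordinates, and this fact alone allows a comparison with least squares. Only the least squares estimator has to be computed. The cavity assumption remains a hypothesis, as it is in [6].

Section 2 introduces the estimators, and Section 3 states the assumption and the theorem. For Gaussian data, Section 4 computes the error of quadratic cost functions and Section 5 proves their optimality. Section 6 returns to spins, Section 7 treats the mean field estimator, and Section 8 discusses related work. Two appendices contain the auxiliary estimates.

## 2. Local learning

We observe $M$ independent configurations of $N=n+1$ spins $\sigma_0,\dots,\sigma_n=\pm1$, drawn from the teacher distribution
$$P(\sigma)\propto\exp\Big(\beta\sum_{i<j}J^*_{ij}\sigma_i\sigma_j\Big),\qquad \beta>0 .$$
The vector to be learnt is $\theta=(J^*_{01},\dots,J^*_{0n})$, which is $W^*/\sqrt N$ in the notation of [6]. The reconstruction error of an estimator $w$ is $|w-\theta|^2$.

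Each configuration gives a vector $x=\sigma_0(\sigma_1,\dots,\sigma_n)$. Let $X$ be the $M\times n$ matrix with rows $x^1,\dots,x^M$, let $S=X^\top X$, and let $\mathbf 1\in\mathbb R^M$ be the vector of ones. A local cost function has the form
$$E(w)=\sum_{k=1}^M\Phi(w\cdot x^k).$$
Besides its minimiser we consider, as in [6], the *Gibbs student* $w_\nu$, drawn from the density $e^{-\nu E(w)}/Z$.

Since $E$ depends on $X$ and $w$ only through $Xw$, these estimators satisfy
$$w(XA)=A^{-1}w(X)\qquad\text{for every invertible }A, \tag{1}$$
in distribution if the estimator is randomised. We call any measurable rule with this property *equivariant*. The thermal average of $w_\nu$ is another example. Ties between minimisers may be broken by any rule which looks only at $Xw$, and we set $w=0$ when an estimator does not exist.

The quadratic cost $\Phi(h)=\frac12(h-\eta)^2$ is minimised by $\eta u$, where
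$$u=S^{-1}X^\top\mathbf 1$$
is the least squares estimator. We define $\Delta$ by $1-\Delta=|\mathbf 1-Xu|^2/M$. If $\hat C$ is the empirical correlation matrix of all $N$ spins, block inversion gives the mean field estimator in the form
$$w_{\rm MF}=-\frac1\beta\big((\hat C^{-1})_{0j}\big)_{j\ge1}=\frac{u}{\beta(1-\Delta)} . \tag{2}$$

## 3. Teacher–student scenario and cavity assumption

Let $P_{\rm cav}$ be the distribution of the spins $s=(\sigma_1,\dots,\sigma_n)$ when $\sigma_0$ is removed, and let $C$ be its correlation matrix. Since $P_{\rm cav}$ is even,
$$P(x)\propto e^{\beta\theta\cdot x}P_{\rm cav}(x). \tag{3}$$

We fix a sequence of teachers, conditioning on the couplings if they are random. As $N\to\infty$, we suppose that the eigenvalues of $C$ stay in a compact subset of $(0,\infty)$ and that
$$\frac MN\to\alpha>1,\qquad |\theta|^2\to Y>0,\qquad \theta^\top C\theta\to V,\qquad \frac1n\operatorname{Tr}C^{-1}\to T .$$
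(In [6], $T$ is identified with the corresponding trace for the full system.)

The calculation in [6] treats the cavity fields $w\cdot s$ as jointly Gaussian for all vectors $w$. Taken literally, this replaces $P_{\rm cav}$ by $\mathcal N(0,C)$, and (3) becomes
$$x\sim\mathcal N(\beta C\theta,\,C). \tag{4}$$
We refer to independent samples from (4) as *Gaussian data*. The replicated partition function evaluated in [6] is exactly that of this ensemble.

For *spin data*, drawn from (3), the fields can be Gaussian only asymptotically, and not for every $w$. We therefore ask for this property only on the vectors which the student visits. Let $\Phi$ be continuous, with $0\le\Phi(h)\le\gamma e^{\gamma|h|}$ for some $\gamma$, and let $0<\nu<\infty$. We say that $(\Phi,\nu)$ satisfies the *cavity assumption* if there are Borel sets $D=D_N$, containing $\theta$ and bounded uniformly in $N$, with two properties.

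* **(C1)** The fields are asymptotically jointly Gaussian on $D$. That is, for any fixed real $\lambda_1,\dots,\lambda_p$,
$$\ln\langle e^{v\cdot s}\rangle_{\rm cav}-\tfrac12v^\top Cv\to0$$
uniformly over $v=\sum_a\lambda_aw^a$ with $w^1,\dots,w^p\in D$.
* **(C2)** With probability tending to one, $Z<\infty$ and $w_\nu\in D$, both for spin data and for Gaussian data.

If all vectors are treated as Gaussian, as in [6], then $D$ is a large ball and (C2) says only that the order parameters are finite.

To state the result, put $\kappa=1+\beta^2V$ and
$$\varepsilon(\eta)=Y\Big(1-\frac{\beta\eta}{\kappa}\Big)^2+\frac{\eta^2T}{(\alpha-1)\kappa}. \tag{5}$$
The minimiser and the minimum of this quadratic are
$$\eta_{\rm opt}=\frac{(\alpha-1)\kappa\beta Y}{(\alpha-1)\beta^2Y+\kappa T},\qquad 
\varepsilon_{\rm opt}=\frac{\kappa YT}{(\alpha-1)\beta^2Y+\kappa T}.$$

**Theorem.**

1. *No local cost function does better than $\varepsilon_{\rm opt}$: for every $\delta>0$,*
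$$\mathbb P\big(|w-\theta|^2<\varepsilon_{\rm opt}-\delta\big)\to0 .$$
*For Gaussian data this holds for every equivariant estimator, and so for the minimiser of any $\Phi$. For spin data it holds for the Gibbs student of every $(\Phi,\nu)$ which satisfies the cavity assumption.*
2. *The error of $\eta u$ converges in probability to $\varepsilon(\eta)$. Hence the quadratic cost with $\eta=\eta_{\rm opt}$ attains the bound. The only prior knowledge needed to estimate $\eta_{\rm opt}$ is $Y$.*
3. *The error of $w_{\rm MF}$ converges in probability to a limit $\varepsilon_{\rm MF}$, and $\varepsilon_{\rm MF}/\varepsilon_{\rm opt}\to1$ as $\alpha\to\infty$.*

*Parts 2 and 3 hold for Gaussian data. They hold for spin data if $\Phi(h)=\frac12(h-1)^2$ satisfies the cavity assumption for all $\nu\ge1$.*

Part 1 also bounds the mean error from below. Since it holds at every $\nu$, it covers the error as computed in [6], where $\nu\to\infty$ is taken after $N\to\infty$. For spin data and general $\Phi$, we follow [6] in identifying this limit with the minimiser. For Gaussian data, and for quadratic costs, no such identification is needed.

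## 4. Quadratic cost functions

In this section and the next the data are Gaussian. We write $a\simeq b$ if, for each $\delta>0$, the probability that $|a-b|>\delta$ is exponentially small in $N$. The standard Gaussian estimates (A1)–(A3) are collected in Appendix A.

Multiply the data by $C^{-1/2}$ and choose the first coordinate axis along $C^{1/2}\theta$. The data matrix becomes $(y,G)$. Its first column is $y\sim\mathcal N(b\mathbf 1,I)$, with $b^2=\beta^2\theta^\top C\theta\to\kappa-1$, and $G$ is an independent $M\times(n-1)$ standard Gaussian matrix. In these coordinates,
$$u=t\,\frac{\theta}{\sqrt{\theta^\top C\theta}}+C^{-1/2}\zeta,\qquad \zeta\perp C^{1/2}\theta, \tag{6}$$
where $(t,\zeta)$ minimises $|\mathbf 1-ty-G\zeta|^2$.

Let $G^+=(G^\top G)^{-1}G^\top$ and $\Pi=I-GG^+$. Then $t$ minimises $|\Pi(\mathbf 1-ty)|^2$, and $\zeta=G^+(\mathbf 1-ty)$. By (A3), a unit vector $f$ independent of $G$ satisfies
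$$|\Pi f|^2\simeq1-\frac1\alpha,\qquad M|G^+f|^2\simeq\frac1{\alpha-1}.$$
By polarisation, these relations hold uniformly over unit vectors in the plane spanned by $\mathbf 1$ and $y$. Since $\mathbf 1\cdot y/M\simeq b$ and $|y|^2/M\simeq\kappa$, we obtain $t\simeq b/\kappa$ and $|\mathbf 1-ty|^2/M\simeq1/\kappa$. Therefore
$$|\zeta|^2\simeq\frac1{(\alpha-1)\kappa},\qquad 1-\Delta\simeq\frac{\alpha-1}{\alpha\kappa}. \tag{7}$$

Replacing $G$ by $GO$, with $O$ orthogonal, preserves the law of the data and rotates $\zeta$. The direction of $\zeta$ is thus uniform, and (A1) gives $\theta\cdot C^{-1/2}\zeta\simeq0$ and $|C^{-1/2}\zeta|^2\simeq T|\zeta|^2$. Inserting this in (6), we find
$$u\cdot\theta\simeq\frac{\beta Y}{\kappa},\qquad |u|^2\simeq\frac{\beta^2Y}{\kappa^2}+\frac{T}{(\alpha-1)\kappa}. \tag{8}$$
Hence $|\eta u-\theta|^2\simeq\varepsilon(\eta)$.

In particular, let $\theta_\perp$ be the component of $\theta$ orthogonal to $u$. Then
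$$|\theta_\perp|^2=|\theta|^2-\frac{(u\cdot\theta)^2}{|u|^2}\simeq\varepsilon_{\rm opt}. \tag{9}$$
The optimal error is therefore the squared distance of the teacher from the line through $u$.

## 5. The optimal local cost function

Let $w$ be any equivariant estimator. We will show that
$$w=a\,u+\rho\,S^{-1/2}\omega,\qquad 0\le\rho\le|S^{1/2}w|, \tag{10}$$
where, conditionally on $(S,u,a,\rho)$, the vector $\omega$ is uniform on the unit sphere orthogonal to $m=S^{1/2}u$.

Suppose first that the rows of $X$ have mean zero, and write $X=FS^{1/2}$, so that $F$ has orthonormal columns. Multiplying $X$ on the left by an orthogonal matrix changes neither its law nor $S$. Given $S$, the frame $F$ is therefore uniformly distributed, and so $FO$ has the same law as $F$ for every orthogonal $n\times n$ matrix $O$.

Now $m=F^\top\mathbf 1$, and $S^{1/2}w=w(F)$ by (1). Replacing $F$ by $FO$ multiplies both vectors by $O^\top$, again by (1). Given $S$, the pair $(m,S^{1/2}w)$ thus has a rotation invariant law. Splitting $S^{1/2}w$ into its components along and orthogonal to $m$ gives (10).

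Restoring the mean $\beta C\theta$ multiplies the density of the data by a constant times
$$\exp(\beta\,\theta\cdot X^\top\mathbf 1)=\exp(\beta\,\theta\cdot Su).$$
This factor depends only on $(S,u)$, so it does not alter the conditional law of $\omega$. This proves (10).

The second term of (10) is noise. Indeed, $\omega$ and $-\omega$ are equally likely, so that at every finite size with $M>n\ge2$,
$$\mathbb E|w-\theta|^2=\mathbb E|au-\theta|^2+\mathbb E|\rho S^{-1/2}\omega|^2\ \ge\ \mathbb E|\theta_\perp|^2 .$$

For the statement in probability, we use $\theta_\perp\cdot u=0$ and (10) to write
$$|w-\theta|^2\ \ge\ |\theta_\perp|^2-2\,\theta_\perp\cdot w\ =\ |\theta_\perp|^2-2\rho\,(S^{-1/2}\theta_\perp)\cdot\omega . \tag{11}$$
If $|w-\theta|^2<\varepsilon_{\rm opt}$, then $|w|$ is bounded. By (A2), $\rho\le|S^{1/2}w|$ is then $O(\sqrt M)$, while $|S^{-1/2}\theta_\perp|=O(1/\sqrt M)$. The last term of (11) is therefore the projection of $\omega$ on a bounded vector determined by the conditioning, and it is negligible by (A1). With (9), we conclude that for some $c>0$ and all large $N$,
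$$\mathbb P\big(|w-\theta|^2<\varepsilon_{\rm opt}-\delta\big)\le e^{-cN}. \tag{12}$$
This proves part 1 for Gaussian data.

## 6. Cavity approach: from Gaussian data to spins

Assume (C1) and (C2), and let $Z(K)=\int_Ke^{-\nu E(w)}dw$. In Appendix B we show that, for any deterministic Borel sets $K=K_N\subset D$ of positive volume,
$$\frac1N\big(\ln Z_{\rm spin}(K)-\ln Z_{\rm Gauss}(K)\big)\to0\quad\text{in probability.} \tag{13}$$
This yields the following rule for arbitrary deterministic Borel sets $K$.

*If $\mathbb P(w_\nu\in K)\le e^{-cN}$ for Gaussian data, then $\mathbb P(w_\nu\in K)\to0$ for spin data.*

By (C2) we may suppose that $K\subset D$ and that $K$ has positive volume. For Gaussian data, Markov's inequality and (C2) give $Z(K)/Z(D)\le2e^{-cN/2}$ with probability tending to one. By (13), applied to $K$ and to $D$, the same ratio for spin data is at most $e^{-cN/4}$ with probability tending to one. This proves the rule.

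Applying the rule to (12) gives part 1 for spin data.

It remains to transfer (8) and the limit of $\Delta$. For $\Phi(h)=\frac12(h-1)^2$, the Gibbs student is $w_\nu=u+(\nu S)^{-1/2}g$ with $g$ standard Gaussian. The length of $S^{-1/2}g$ is bounded by a constant in both ensembles:

* For Gaussian data this follows from (A2), up to an exponentially small probability.
* For spin data it holds with probability tending to one, because by (C2) at $\nu=1$ both vectors $u\pm S^{-1/2}g$ lie in $D$.

Thus $w_\nu=u+O(\nu^{-1/2})$. Let $K$ be the set of $w$ for which $w\cdot\theta$ or $|w|^2$ differs from its value in (8) by more than $\delta$. For a large fixed $\nu$ the rule applies to $K$. Since $\delta$ is arbitrary, (8) holds in probability for spin data.

Finally, Gaussian integration over $w$ gives
$$\ln Z|_{\nu=1}-\ln Z|_{\nu=2}=\frac M2(1-\Delta)+\frac n2\ln2 .$$
By (C2), $Z(D)/Z\to1$ in probability. Hence (13) shows that $\Delta$ has the limit (7) for spin data too.

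## 7. Mean field estimator and asymptotics

We now know, for both kinds of data, that $|\eta u-\theta|^2\to\varepsilon(\eta)$ in probability. Moreover, (7) and (8) give
$$\frac{\alpha\beta Y(1-\Delta)}{(\alpha-1)|u|^2}\to\eta_{\rm opt}.$$
The left side involves only the data, the given $\alpha$ and $\beta$, and the squared length $Y$ of the teacher vector. This completes part 2.

By (2) and (7), the mean field estimator is $\eta u$ with $\eta\to\alpha\kappa/(\beta(\alpha-1))$. Substitution in (5) yields
$$\varepsilon_{\rm MF}=\frac{Y}{(\alpha-1)^2}+\frac{\alpha^2\kappa T}{\beta^2(\alpha-1)^3}.$$
Both $\alpha\varepsilon_{\rm MF}$ and $\alpha\varepsilon_{\rm opt}$ tend to $\kappa T/\beta^2$ as $\alpha\to\infty$. This proves part 3 and completes the proof of the theorem. ∎

## 8. Discussion and outlook

The optimality of the quadratic cost has a simple cause. With Gaussian fields, the teacher affects the data only through the statistics used by least squares, and an equivariant estimator has no further direction to prefer. Replica symmetry plays no role, and non-convex costs are included. We have not evaluated the free energy of a general cost function, which the theorem does not require.

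The theorem and its formulae are due to [6], with related results in [7]. After each sample is multiplied by its label, the Gaussian mixture model of binary classification becomes (4). For that model, Mai and Liao [8] proved the optimality of the square loss among smooth convex losses by a leave-one-out analysis. Taheri, Pedarsani and Thrampoulidis [9] treated the isotropic case with the convex Gaussian min–max theorem. Both proofs go through a system of nonlinear equations for the general loss, which (10) replaces.

We have not found the argument of Section 5 in the literature, but its ingredients are classical. It combines invariance with Rao–Blackwell conditioning on a sufficient statistic [10]. Rotation invariance was used for high dimensional regression in [11], and affine equivariance for discriminant directions in fixed dimension in [12]. Appendix B is a short version of Lindeberg's method. The restriction to a domain of Gaussianity and the use of polynomial approximation there follow Montanari and Saeed [13].

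Verifying (C1) and (C2) for the Sherrington–Kirkpatrick and Wishart teachers is a separate problem, which is solved neither in [6] nor here. Other conclusions are possible for sparse teachers [14], whose fields are not Gaussian, and for regularised estimators, which violate (1).

## Appendix A. Gaussian estimates

**(A1)** Let $\omega$ be uniform on the unit sphere of a subspace of dimension $d$, where $d/N$ has a positive limit. Let $Q$ be the projector onto this subspace. Then, uniformly over symmetric matrices $B$ of bounded norm,
$$\omega^\top B\omega\simeq\operatorname{Tr}(QB)/d .$$
To see this, write $\omega=g/|g|$ and apply the Chernoff bound to the two weighted sums of squared Gaussians. The choice $B=ff^\top$ gives $f\cdot\omega\simeq0$ for bounded $f$.

**(A2)** For Gaussian data, the eigenvalues of $S/M$ lie in a fixed compact subset of $(0,\infty)$, except with exponentially small probability.

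We use the following bound [15, Theorem II.13]. The singular values of a standard Gaussian $k\times n$ matrix, $k\ge n$, lie between $\sqrt k-\sqrt n-r$ and $\sqrt k+\sqrt n+r$ with probability at least $1-2e^{-r^2/2}$.

Rotate $\mathbb R^M$ so that $\mathbf 1$ lies along the first axis. This gives
$$S=M\bar x\bar x^\top+C^{1/2}H^\top HC^{1/2},$$
where $\bar x$ is the sample mean and $H$ is a standard Gaussian $(M-1)\times n$ matrix. The claim follows because $\alpha>1$ and $|\bar x|$ is bounded up to an exponentially small probability.

**(A3)** The two relations for $f$ in Section 4 are obtained as follows. By rotation invariance we may take $f=g/|g|$, with $g$ standard Gaussian in $\mathbb R^M$. Since $\Pi$ has rank $M-n+1$, the first relation follows from (A1).

Given $G$, the vector $G^+g$ has the law of $(G^\top G)^{-1/2}g'$, with $g'$ standard Gaussian in $\mathbb R^{n-1}$. Rotating $g'$ onto the first axis shows that $|G^+g|^2$ has the law of $|g'|^2[(G^\top G)^{-1}]_{11}$. The reciprocal of this matrix element is the squared distance of the first column of $G$ from the span of the others. Hence $|G^+g|^2$ has the law of $\chi^2_{n-1}/\chi^2_{M-n+2}\simeq1/(\alpha-1)$. Since $|g|^2/M\simeq1$, the second relation follows.

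## Appendix B. Comparison of free energies

We prove (13), absorbing $\nu$ into $\Phi$. For $v$ as in (C1), apply (C1) to $v+\beta\theta$ and to $\beta\theta$. By (3), a spin sample satisfies
$$\ln\mathbb E\,e^{v\cdot x}=\beta v^\top C\theta+\tfrac12v^\top Cv+o(1),$$
uniformly in the $w^a$. For a Gaussian sample the same formula is exact. This has two consequences.

1. There is a constant $\Gamma$ with $\mathbb E\,\Phi(w\cdot x)^2\le\Gamma$ for both laws, all $w\in D$ and all large $N$.
2. For a fixed bounded continuous function of $(w^1\cdot x,\dots,w^p\cdot x)$, the expectations under the two laws differ by $o(1)$, uniformly over $w^a\in D$. Otherwise, take a violating sequence along which the means and covariances converge. Convergence of the moment generating functions then gives the same limit law in both cases, a contradiction.

Adding a sample $x$ to a data set changes $\ln Z(K)$ by $\ln U$, where
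$$U=\int e^{-\Phi(w\cdot x)}\,\pi(dw)\in(0,1]$$
and $\pi$ is the Gibbs measure on $K$ of the other samples. This measure is independent of $x$. Jensen's inequality gives $0\le-\ln U\le\int\Phi(w\cdot x)\,\pi(dw)$, so that
$$\mathbb E(\ln U)^2\le\Gamma . \tag{14}$$

The Efron–Stein inequality [16, Theorem 3.1] states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$ whenever $f_k$ does not depend on the $k$th variable. By (14), it gives $\operatorname{Var}\ln Z(K)\le\Gamma M$ in both ensembles. It therefore suffices to compare the means.

For each integer $p\ge1$,
$$\mathbb E\,U^p=\int\mathbb E\prod_{a=1}^pe^{-\Phi(w^a\cdot x)}\ \pi(dw^1)\cdots\pi(dw^p).$$
By consequence 2, this moment is the same for the two laws of $x$ up to $o(1)$, uniformly in $\pi$. By the Weierstrass approximation theorem on $[0,1]$, the same is true of $\mathbb E\ln\max(U,e^{-L})$ for every fixed $L$. By (14), this differs from $\mathbb E\ln U$ by at most $\Gamma/L$.

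Letting $N\to\infty$ and then $L\to\infty$, we see that exchanging one spin sample for a Gaussian one changes $\mathbb E\ln Z(K)$ by $o(1)$, uniformly in the other samples. Exchanging all $M$ samples changes it by $o(N)$, which proves (13).
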